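# Exact Preprocessing, Query and Round Trade-offs for Clustering Oracles on Noisy Lifts

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a clusterable graph must be read in advance if the cluster of a vertex is then to be found with $Q$ probes, or if only $r$ rounds of probing are allowed? We determine the exponent for random noisy lifts. These are regular graphs of constant degree $D$ with two planted clusters, in which each edge crosses with probability $(1-\theta)/2$ for a constant $\theta\in(0,1)$.

Let $b=D-1$ and $\kappa=\max\{0,\log_b(b\theta^4)\}$. Every oracle with constant advantage over guessing that uses $P$ preprocessing probes, $Q$ probes per query and $r$ rounds satisfies
$$(P+Q)\cdot\min\{Q,b^r\}^{\kappa}\ge n^{1-o(1)}.$$
If preprocessing is unlimited but leaves only $S$ bits, then $S\cdot Q^{1+\kappa}\ge n^{1-o(1)}$. Both bounds allow arbitrary adjacency-list probes and unlimited computation.

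When $\theta\sqrt D$ exceeds an absolute constant, these graphs are clusterable in the sense of Gluch, Kapralov, Lattanzi, Mousavifar and Sohler. If also $\kappa>0$, we give an oracle that matches the exponent of the first bound for every $Q=n^\delta$ with $0<\delta\le1/2$. The main tool is a direct product theorem for labelling many vertices at once.

## 1 Introduction

A clustering oracle reports the cluster of a vertex after inspecting a small part of the graph. Gluch et al. [GKL+21] constructed one for $(k,\varphi,\epsilon)$-clusterable graphs. These are regular graphs that split into $k$ parts of comparable size, each with inner conductance at least $\varphi$ and outer conductance at most $\epsilon$. For constant $k$ and $\varphi$, small $\epsilon$, and any $\delta\in(0,1/2]$, their oracle has query time $n^{\delta+O(\epsilon)}$, and preprocessing time and space $n^{1-\delta+O(\epsilon)}$. It follows walks of length $\Theta(\log n)$, so its probes are adaptive to that depth.

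The birthday paradox accounts for the exponents $\delta$ and $1-\delta$. It does not determine the effect of the edges between clusters.

> What is the best possible curve relating preprocessing, query cost and adaptivity when a constant fraction of the edges cross between clusters?

A data structure can also be small while taking a long time to build. This raises a second question.

> In a bounded-degree graph, how many bits must be stored to answer queries with $Q$ probes, if preprocessing may read everything?

We answer the first question for one natural family of instances, and prove a lower bound for the second.

**Theorem 1 (Informal).** *Consider noisy lifts of sufficiently large constant degree with $b\theta^4>1$. For $r=\delta\log_b n$ with $0<\delta\le 1/2$, the optimal number of probes is $n^{1\pm o(1)}/(b\theta^4)^r$ under either of two restrictions: $r$ rounds, or $O(b^r)$ probes per query. A single oracle is optimal under both.*

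In this range, each further round saves a factor of $b\theta^4$.

**Main challenges and comparison to lower bounds for testing.** Goldreich and Ron [GR02] showed that testing expansion takes $\Omega(\sqrt n)$ probes. Chiplunkar et al. [CKK+18] obtained $n^{1/2+\Omega(\epsilon)}$ through their NoisyParities problem, from which our instances come; see also [Yos11]. These proofs show that the algorithm's view is nearly independent of the clusters.

Here the preprocessing budget can be far above the cost of testing. The algorithm can then learn many labels and use them to direct its exploration. We have to bound how many labels it learns. For the space bound, that estimate must hold with exponentially small failure probability.

**Comparison to the work of Wan and Xu.** The title of a recent preprint [WX26] announces a noise threshold that appears to be $b\theta^4=1$ in our notation. We have not had access to its text. We claim no priority for the location of this threshold, or for the special case of Theorem 2 with $P=Q$ and unrestricted rounds.

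**Our contributions: lower bounds for arbitrary oracles.** A *probe* names a vertex and an index $i\in[D]$, and returns the $i$-th neighbour of that vertex.

**Definition 1 (Noisy lift).** Fix $D\ge3$ and $\theta\in(0,1)$. Draw independently:

- a uniformly random $D$-regular graph $H$ on $[n]$, with randomly ordered adjacency lists;
- a uniformly random $\sigma\in\{\pm1\}^n$;
- for each edge $e$, a sign $\xi_e$ of mean $\theta$.

For $e=uv$ put $y_e=\sigma_u\sigma_v\xi_e$. The graph $G$ has vertex set $[n]\times\{\pm1\}$. If $e=uv$ is the $i$-th edge at $u$, then the $i$-th neighbour of $(u,\omega)$ is $(v,\omega y_e)$. The planted label is $\tau(u,\omega)=\omega\sigma_u$. We write
$$N=2n,\qquad b=D-1,\qquad \epsilon=\frac{1-\theta}2,\qquad \kappa=\max\{0,\log_b(b\theta^4)\}.$$

**Definition 2 (Oracle).** An oracle has a preprocessing algorithm making at most $P$ probes and a query algorithm making at most $Q\ge1$ probes. They share an unlimited random seed. Given a vertex $x$ and the output of preprocessing, the query algorithm returns $\hat\tau(x)\in\{\pm1\}$. The *advantage* is $\frac1N|\sum_x\hat\tau(x)\tau(x)|$.

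The oracle uses *$r$ rounds* if preprocessing and a query can be run side by side in $r$ batches of probes, with no probe depending on an answer from its own batch or a later one.

**Theorem 2 (Probes and rounds).** *Fix $D\ge 3$, $\theta\in(0,1)$ and $\eta>0$. If*
$$(P+Q)\cdot\min\{Q,b^r\}^\kappa\le n^{1-\eta},$$
*then the advantage on a noisy lift tends to $0$ in probability. The value $r=\infty$ is allowed.*

**Theorem 3 (Space).** *Fix $D\ge 3$, $\theta\in(0,1)$ and $\eta>0$. Suppose preprocessing reads all of $G$ and outputs at most $S\ge1$ bits. If $S\cdot Q^{1+\kappa}\le n^{1-\eta}$, then the advantage tends to $0$ in probability.*

When $\theta\sqrt D\ge1000$, Lemma 3 shows that $G$ is $(2,1/5,\epsilon+o(1))$-clusterable, with clusters close to the planted ones. Both theorems therefore apply to any oracle that, on every such clusterable graph, misclassifies at most a quarter of the vertices with probability $9/10$.

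For small $\epsilon$, the regime of [GKL+21], we have $\kappa=1-(8\epsilon+O(\epsilon^2))/\ln b$. When $b\theta^4\le1$, Theorem 3 gives $SQ\ge n^{1-o(1)}$. That second regime lies outside the small-$\epsilon$ hypothesis of [GKL+21].

**Our results: a matching oracle.**

**Theorem 4.** *Fix $D,\theta$ with $\kappa>0$ and $\gamma:=100/(\theta\sqrt D)\le1/10$. For fixed $\delta\in(0,1/2]$ and $\eta>0$, there is an oracle with*
$$P=O(n^{1-\kappa\delta+\eta}),\qquad Q=O(n^\delta),\qquad r=\lfloor\delta\log_b n\rfloor .$$
*For large $n$, with probability at least $1-\gamma$ over the noisy lift and the seed, it agrees with $\tau$ or with $-\tau$ on all but a $\gamma$ fraction of the vertices.*

The optimal product of preprocessing and query cost on these graphs is thus $n^{1+(1-\kappa)\delta\pm o(1)}$, over the whole range of $\delta$ considered in [GKL+21]. We do not prove a matching upper bound for all clusterable graphs, and we do not know whether Theorem 3 is tight.

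**Other related work.** Kapralov, Kochetkova and Wrzos-Kaminska [KKW26] improve the dependence of the upper bounds on $k$. Shen, Zhu, Peng and Huang [SZPH26] prove that working memory times running time is $\Omega(n)$ for algorithms that see the graph only through a random-walk oracle. Theorem 3 concerns stored bits and places no restriction on the probes.

The expansion over even subgraphs in Section 5 is classical, and Fourier analysis was applied to this model in [CKK+18]. For a fixed observation graph, information percolation [AB20, PW20] also charges $\theta^2$ per edge. Deriving space bounds from direct product theorems is a standard method; see [CGLQ20]. Our oracle combines non-backtracking walks [BLM18], comparison of neighbourhoods [AS15] and randomly sparsified power iteration [LW17].

## 2 Preliminaries

Constants may depend on the fixed parameters $D,\theta,\eta,\delta$, and $\widetilde O$ hides powers of $\log n$. "With high probability" means with probability $1-o(1)$. Norms are Euclidean or spectral. We use the fact that $0\le A\le B$ entrywise implies $\|A\|\le\|B\|$.

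In the *configuration model* each vertex has $D$ stubs, and the stubs are matched uniformly at random. The result is simple with probability $\Omega(1)$, and conditioned on this it is distributed as $H$ [Bol80].

**Fact 1 ([Fri08, MOP20]).** *For constant $D\ge3$, with high probability:*

1. *every adjacency eigenvalue of $H$ except the largest has modulus at most $2\sqrt b+o(1)$;*
2. *the adjacency matrix of $H$ with independent uniform edge signs has norm at most $2\sqrt b+o(1)$.*

**Lemma 1 ([Bon70]).** *For a uniform sign $y$, reals $u,v$ and an integer $q\ge1$, we have $\mathbb E(u+yv)^{2q}\le(u^2+(2q-1)v^2)^q$.*

**Lemma 2.** *Let $Z_1,\dots,Z_T\in[0,M]$ be adapted, and let $\mu_t$ be the mean of $Z_t$ given the past. Then $\Pr[\sum Z_t>2\sum\mu_t+Ma]\le e^{-a}$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum_{j\le t}(Z_j-2\mu_j)/M)$ is a supermartingale. Apply Markov's inequality. ∎

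Let $A$ be the adjacency matrix of a $D$-regular graph. The matrix counting its non-backtracking walks of length $j$ is $\psi_j(A)$, where
$$\sum_j\psi_j(t)u^j=\frac{1-u^2}{1-tu+bu^2}.$$
Let $\alpha_\pm$ be the roots of $\alpha^2-t\alpha+b$, and put $\alpha(t)=\max|\alpha_\pm|\le\max\{\sqrt b,|t|\}$. Write $h_j=\sum_{i=0}^j\alpha_+^i\alpha_-^{j-i}$. For $j\ge2$ we have $\psi_j=h_j-h_{j-2}=\alpha_+^j+\alpha_-^j+(b-1)h_{j-2}$. Hence
$$|\psi_j(t)|\le2(j+1)\alpha(t)^j,\qquad\text{and}\qquad \psi_j(t)\ge\alpha(t)^j\ \text{ if }t\ge2\sqrt b. \tag{1}$$

## 3 Technical overview

This section is informal.

**The exponent.** Explore balls of radius $r$ around $m$ vertices, using $T\approx mb^r$ probes. Each centre is joined to the others by about $mb^{2r}/n$ paths of length $2r$. Each path predicts the relative label of its ends with correlation $\theta^{2r}$. The squared correlations add up to $T(b\theta^4)^r/n$. Section 6 recovers the labels once this quantity is polynomially large.

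**From one query to many.** An oracle labels $m$ prescribed vertices with $P+mQ$ probes. We show that too small a budget succeeds at this task with exponentially small probability. The proof compares the input with one whose edge signs are uniformly random.

**Removing the signs.** The explored graph consists of a forest and some additional edges, which we call links. A potential function bounds the squared likelihood ratio by a sum of positive weights. A forest edge costs about $\theta^2$ and a link costs $O(\log^2 n)$, whatever use the algorithm makes of the signs.

**Bounding the weights.** The algorithm can learn a label by growing a large tree below a vertex, but it can afford this for few vertices. We cut paths at those vertices and set aside the few links that are unusually crowded. Paths through the remaining links are counted by a matrix whose powers decay quickly enough to absorb the cost of the links.

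## 4 Properties of noisy lifts

In this section $\gamma=100/(\theta\sqrt D)\le1/10$, and $A$ is the adjacency matrix of $G$. Lemma 3 relates noisy lifts to clusterable graphs. Lemma 4 supplies the estimates used by our oracle.

**Lemma 3.** *With high probability:*

1. *On $\mathbf 1^\perp$, the matrix $A$ has one eigenvalue $\mu\ge\theta D-6\sqrt D$, and all others have modulus at most $6\sqrt D$.*
2. *A unit eigenvector $f$ for $\mu$ satisfies $\tau(x)f(x)\ge1/(2\sqrt N)$ for all but $0.96\gamma N$ vertices.*
3. *$G$ has a $(2,1/5,\epsilon+o(1))$-clustering that differs from the planted one on at most $\gamma N$ vertices.*

*Proof.* Write $A_\xi$ for the adjacency matrix of $H$ signed by $\xi$, and let $\xi'$ be an independent copy of $\xi$. Take uniform signs $u$, and let $u'$ equal $u$ where $\xi\ne\xi'$ and $-u$ elsewhere. Then $u'$ is uniform, and $u+u'$ has the law of $\xi-\xi'$.

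By Fact 1, $\|A_\xi-A_{\xi'}\|\le4\sqrt b+o(1)$ with high probability. This norm never exceeds $2D$. Averaging over $\xi'$ and using convexity therefore gives $\|A_\xi-\theta A_H\|\le4\sqrt b+o(1)$ with high probability.

On functions even in $\omega$, the matrix $A$ acts as $A_H$. On odd functions it acts as $\operatorname{diag}(\sigma)A_\xi\operatorname{diag}(\sigma)$. With $\bar\tau=\tau/\sqrt N$, it follows that on $\mathbf 1^\perp$
$$A=\theta D\,\bar\tau\bar\tau^T+E,\qquad\|E\|\le6\sqrt D .$$
Weyl's inequality gives item 1.

Now let $v\perp\mathbf 1$ be a unit vector with $v^TAv\ge\bar\tau^TA\bar\tau$. Then $\langle v,\bar\tau\rangle^2\ge1-0.12\gamma$. After a choice of sign, $\|v-\bar\tau\|^2\le0.24\gamma$. So at most $0.96\gamma N$ coordinates of $v-\bar\tau$ exceed $1/(2\sqrt N)$ in modulus. Taking $v=f$ gives item 2.

For item 3, choose $\sigma^*\in\{\pm1\}^n$ to maximize the number of *satisfied* edges, meaning those with $y_{uv}=\sigma^*_u\sigma^*_v$. The clusters are $\{(v,\sigma_v^*)\}$ and $\{(v,-\sigma_v^*)\}$. Each induces a copy of the satisfied subgraph.

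At least half the edges of every cut of $H$ are satisfied, since otherwise flipping one side would improve $\sigma^*$. By Fact 1 the inner conductance is therefore at least $(1-2/\sqrt D)/4\ge1/5$. The outer conductance is the fraction of unsatisfied edges, which is at most $\epsilon+o(1)$ by comparison with $\sigma$. Finally, apply the estimate for $v$ to the normalized label vector of this clustering. ∎

**Lemma 4.** *Let $r=\lfloor\delta\log_bn\rfloor$ with $0<\delta\le1/2$, and put*
$$M=\psi_{2r}(A)-\frac{Db^{2r-1}}N\mathbf 1\mathbf 1^T .$$
*With high probability $M=\lambda(ff^T+B)$ with $B$ symmetric, where $\lambda>0$ and*
$$\|B\|\le n^{-\Omega(1)},\qquad \max_x\|B\mathbf 1_x\|^2\le n^{o(1)}(b\theta^2)^{-2r}.$$

*Proof.* Put $\lambda=\psi_{2r}(\mu)$ and $B=(I-ff^T)M/\lambda$.

For fixed $j$, the quantity $\bar\tau^T\psi_j(A)\bar\tau$ is $1/n$ times the sum of $\prod\xi_e$ over non-backtracking walks of length $j$ in $H$. Its mean given $H$ is at least $Db^{j-1}\theta^j$, and changing one sign changes it by $O(1/n)$. It therefore exceeds $(b\theta)^j$ with high probability.

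Since $b\theta\ge12\sqrt D$, for large fixed $j$ the bound (1) shows that only the eigenvalue $\mu$ can account for this. Thus $\alpha(\mu)\ge b\theta(2j+2)^{-1/j}$. As $j$ is arbitrary, $\alpha(\mu)\ge b\theta-o(1)$. By (1),
$$\lambda\ge(b\theta)^{2r}n^{-o(1)},\qquad\|B\|\le 2^{-2r}n^{o(1)}.$$

Removing projections does not increase a norm, and walks in $H$ lift uniquely to $G$. So for $x=(v,\omega)$,
$$\lambda^2\|B\mathbf 1_x\|^2\le\|\psi_{2r}(A)\mathbf 1_x\|^2\le\|\psi_{2r}(A_H)\mathbf 1_v\|^2\le\frac{(Db^{2r-1})^2}{n}+b^{2r}n^{o(1)} .$$
The last step uses Fact 1 and (1). Since $b^{2r}\le n$, the right side is at most $b^{2r}n^{o(1)}$. ∎

## 5 A direct product theorem

This section works in the configuration model, for any $D\ge3$ and $\theta\in(0,1)$. A probe now names a stub and returns its partner and the sign $y_e$. One such probe simulates a probe to $G$. The main result is the following.

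**Theorem 5.** *Fix $\eta,\zeta\in(0,1)$ and let $n$ be large. Let $m\le T$ and $s$ be positive integers, and let $S\ge1$, with*
$$Ts^\kappa\le n^{1-\eta},\qquad m\ge n^\eta S.$$
*An algorithm makes at most $T$ probes and outputs signs $\hat\sigma_v$ for $v$ in a fixed set $X$ of size $m$. Suppose that either*

*(i) $m\ge n^\eta T/s$, or*

*(ii) the algorithm uses $r$ rounds and $s\ge2b^r$.*

*Then $\Pr\big[\,|\sum_{v\in X}\hat\sigma_v\sigma_v|\ge\zeta m\,\big]\le e^{-S}$.*

We may assume that the algorithm is deterministic. We process the probes of each round one at a time and skip those whose answer is already known.

Initially the vertices of $X$ are *touched* and are roots. At the start of a round, each untouched vertex about to be probed also becomes a touched root. Suppose probe $t$, made at $u_t$, returns a stub of $v_t$.

- If $v_t$ is untouched, it becomes a touched child of $u_t$, and the edge is a *forest edge*.
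- Otherwise the edge is a *link*.

At most $3T$ vertices are touched, and after $r$ rounds the forest has depth at most $r$. Given the past, the partner stub is uniform among the other unmatched stubs. Hence, for every $v$,
$$\Pr[v_t=v\mid\text{past}]\le2/n. \tag{2}$$

Put
$$q=\lceil2\ln^2n\rceil,\qquad z=\theta^2e^{1/\ln n},\qquad\Lambda=4q .$$
For large $n$, $z$ is bounded away from $1$. Give each forest edge weight $z$ and each link weight $\Lambda$. The weight $w(F)$ of an edge set $F$ is the product of its edge weights, and $\partial F$ is its set of odd-degree vertices. Summing over sets of explored edges, define
$$\Omega=\sum_{F:\ \partial F\subseteq X}w(F).$$

### 5.1 Bounding the likelihood ratio

Let $\mathbb P_0$ be the law under which the signs $y_e$ are uniform and independent of everything else. The density of the pair ($\sigma$, transcript) with respect to $\mathbb P_0$ is $\prod_t(1+\theta y_{e_t}\sigma_{u_t}\sigma_{v_t})$. Averaging over labels outside $X$ shows that the pair ($\sigma|_X$, transcript) has density
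$$Y=\sum_{F:\ \partial F\subseteq X}\theta^{|F|}\prod_{e\in F}y_e\prod_{v\in\partial F\cap X}\sigma_v .$$

**Lemma 5.** $\mathbb E_0[Y^2/\Omega]\le2$.

*Proof.* For $C\subseteq[n]\setminus X$, define $Y_t(C)$ and $\Omega_t(C)$ by the same summands, now over subsets $F$ of the first $t$ edges with $\partial F\setminus X=C$. Let $\rho_t(C)=Y_t(C)^2/\Omega_t(C)$, with $0/0=0$. Put $\Phi_t=\sum_C\rho_t(C)^q$, so that $\Phi_0=1$.

Condition on $\sigma|_X$, the past, and the endpoints of the next edge $e$. Write $C'=C\,\triangle\,(\partial e\setminus X)$. For a uniform sign $y$,
$$Y_t(C)=Y_{t-1}(C)+\theta y\,Y_{t-1}(C'),\qquad\Omega_t(C)=\Omega_{t-1}(C)+w(e)\,\Omega_{t-1}(C').$$

Suppose $e$ is a forest edge. Exactly one of $C,C'$ contains the new vertex, and both sums vanish on that set at time $t-1$. So $\rho_t(C)$ equals either $\rho_{t-1}(C)$ or $(\theta^2/z)\rho_{t-1}(C')$.

Suppose $e$ is a link. Lemma 1 gives
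$$\mathbb E_y\,\rho_t(C)^q\le\left(\frac{Y_{t-1}(C)^2+2q\,Y_{t-1}(C')^2}{\Omega_{t-1}(C)+4q\,\Omega_{t-1}(C')}\right)^q\le\max\{\rho_{t-1}(C),\rho_{t-1}(C')/2\}^q .$$

Both $(\theta^2/z)^q$ and $2^{-q}$ are at most $n^{-2}$. In either case, then,
$$\mathbb E_y\,\rho_t(C)^q\le\rho_{t-1}(C)^q+n^{-2}\rho_{t-1}(C')^q .$$
The map $C\mapsto C'$ is a bijection, so $\mathbb E_0\Phi_T\le(1+n^{-2})^T\le2$. Keep only the term $C=\emptyset$ and apply Jensen's inequality. ∎

### 5.2 Few links are crowded

From here on, probabilities refer to the planted law. Set
$$a=S+\ln n,\qquad p=\frac{16DT}n,\qquad \ell=\Big\lfloor\frac\eta4\log_Dn\Big\rfloor,\qquad k_0=\lceil2/\eta\rceil .$$
Let $i^*=O(\log n)$ be the least integer with $z^{i^*}\le n^{-10}$. A ball of radius $\ell$ has at most $\Delta=D^{\ell+1}$ vertices, and $2p\Delta\le n^{-\eta/2}$.

Let $L_i(v)$ be the set of descendants exactly $i$ generations below $v$, with $L_0(v)=\{v\}$. For untouched $v$ these sets are empty. For $i\le i^*$, let $L_i^\circ(v)$ consist of the first $s$ members of $L_i(v)$ to be touched, or all of them if there are fewer. For $i>i^*$ let $L_i^\circ(v)=L_i(v)$. Extend both notations to sets of vertices by taking unions.

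For $i\le i^*$ we have $|L_i^\circ(v)|\le s_i:=\min\{s,2b^i\}$. In this range $z^{2i}=O(b^{(\kappa-1)i})$ and $s_i\le s^\kappa(2b^i)^{1-\kappa}$. Therefore
$$z^{2i}s_i=O(s^\kappa),\qquad p\,z^{2i}s_i=O(n^{-\eta})\qquad(i\le i^*). \tag{3}$$

Call $v$ *heavy* if $L_i^\circ(v)\ne L_i(v)$ for some $i$ at the end of the run. Counting ancestor–descendant pairs shows that at most $3Ti^*/s$ vertices are heavy. Under hypothesis (ii), none is.

Each link receives a *level*, using distances in the explored graph just before it is added. The level is $0$ if no earlier link has an endpoint within distance $\ell$ of either of its endpoints. Otherwise it is one more than the largest level of such a link.

A link *meets* a set if it has an endpoint there. A new link is *bad* if at least one of the following holds:

- **(B1)** Its endpoints are already within distance $\ell$ of each other.
- **(B2)** Its level is at least $k_0$.
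- **(B3)** For some $i\le i^*$ and some $v$, it meets $L_i^\circ(v)$, and at least $c_i:=4(ps_i+2\ln n)$ earlier links do too.

All other links are *good*. This status never changes.

**Lemma 6.** *Except with probability $O(e^{-a}\log n)$:*

1. *there are $\widetilde O(S)$ bad links;*
2. *for every $U\subseteq[n]$ and $i\le i^*$, at most $p|L_i(X\cup U)|+2|U|\ln n+a$ links meet $L_i(X\cup U)$.*

*Proof.* Let $V_t$ be an increasing sequence of sets of touched vertices, each determined before answer $t$, and let $V$ be their union. Count the steps $t$ that add a link meeting $V_t$. Each vertex is probed at most $D$ times, so by (2) the conditional probabilities sum to at most
$$\frac2n\big(T|V|+3DT|V|\big)\le\frac{p|V|}2.$$
By Lemma 2, for any $a'>0$,
$$\Pr[\text{the count exceeds }p|V|+a']\le e^{-a'}. \tag{4}$$

For fixed $U$ and $i$, apply (4) to $L_i(X\cup U)$ and to $L_i^\circ(U)$, with $a'=a+2|U|\ln n$. Membership in these sets is settled when a vertex is touched. Since $\sum_Un^{-2|U|}\le2$, both estimates hold for all $U$ and $i\le i^*$ except with probability $O(e^{-a}\log n)$. This proves item 2.

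For (B3), fix $i$, and let $U$ be the set of $v$ for which at least $c_i$ links meet $L_i^\circ(v)$. Let $h$ be the number of links meeting $L_i^\circ(U)$. The sets $L_i^\circ(v)$ are disjoint, so $h\ge c_i|U|/2$. The estimate just proved gives $h\le c_i|U|/4+a$. Hence $h\le2a$, and at most $2a(i^*+1)$ links satisfy (B3).

For (B2), let $n_j$ count links of level at least $j$. Apply (4) to the vertices currently within distance $\ell$ of a link of level at least $j-1$. For $1\le j\le k_0$ this gives
$$n_j\le2p\Delta\,n_{j-1}+a\le n^{-\eta/2}n_{j-1}+a.$$
Since $n_0\le n$, we get $n_{k_0}\le1+2a$.

For (B1), the conditional probabilities sum to at most $2T\Delta/n\le1/2$. Lemma 2 bounds the count by $1+a$. ∎

### 5.3 Paths through good links

Suppose $u$ and $u'$ lie in one tree, $i$ and $j$ generations below their lowest common ancestor $v$. We call $v$ the *apex* of the forest path between them. The path is *light* if $u\in L_i^\circ(v)$ and $u'\in L_j^\circ(v)$. Put $g(u,u')=z^{i+j}$ in that case, and $g(u,u')=0$ for all other pairs. A path whose apex is not heavy is light.

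An *arc* $e$ is an oriented good link, with tail $e^-$, head $e^+$ and reversal $\bar e$. Let $\Pi$ be the permutation matrix of reversal. Define
$$W(e,e')=g(e^+,e'^-)\,\mathbf 1[e'\ne\bar e],\qquad R=\Lambda\sum_{j\ge0}(\Lambda W)^j,$$
$$\Gamma(u,v)=g(u,v)+\sum_{e,e'}g(u,e^-)\,R(e,e')\,g(e'^+,v).$$
Thus $\Gamma(u,v)$ bounds the total weight of paths from $u$ to $v$ that alternate light forest paths, possibly of length zero, with good links.

**Lemma 7.** *In every execution,*
$$\|R\|=\widetilde O(1),\qquad\max_{u,v}\Gamma(u,v)=\widetilde O(1),\qquad\sum_{u,v}\Gamma(u,v)=\widetilde O(Ts^\kappa).$$

*Proof.* Define $J_i(v,u)=z^i\,\mathbf 1[u\in L_i^\circ(v)]$ on touched vertices, and $K_i(v,e)=J_i(v,e^-)$. Put $J=\sum_iJ_i$ and $K=\sum_iK_i$. Entrywise, $g\le J^TJ$ and $W\le\Pi K^TK$.

The rows of $J_i$ have disjoint supports, as do those of $K_i$. By (B3), a row of $K_i$ with $i\le i^*$ has at most $2\lceil c_i\rceil$ nonzero entries. So (3) gives
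$$\|J_i\|^2=O(s^\kappa),\qquad\|K_i\|^2=O(n^{-\eta}+z^{2i}\log n)\qquad(i\le i^*).$$
For $i>i^*$ both norms are at most $z^i\sqrt{3T}$. Consequently $\|J\|^2=\widetilde O(s^\kappa)$, and both $\|K\|$ and $\|W\|$ are $\widetilde O(1)$.

Put $k_1=2^{k_0}$ and $i_0=\lfloor\ell/(4k_1)\rfloor=\Omega(\log n)$. Split $W=W_{\rm near}+W_{\rm far}$, where the near entries are those whose forest path has both ends within $i_0$ of its apex. For $K'=\sum_{i>i_0}K_i$ we have $\|K'\|\le n^{-\Omega(1)}$ and
$$W_{\rm far}\le\Pi(K'^TK+K^TK').$$
Thus $\|W_{\rm far}\|\le n^{-\Omega(1)}$.

We claim that $W_{\rm near}^{k_1}=0$. A nonzero entry would give a non-backtracking walk of length at most $2i_0k_1+k_1+1\le\ell$, made of forest edges and $k_1+1$ arcs. If the walk repeated a vertex, it would contain a cycle. The last edge of that cycle to be added would be a link satisfying (B1). So the walk is a path.

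We show by induction on $j$ that on a path of length at most $\ell$ with at least $2^j$ links, the newest link has level at least $j$. The case $j=0$ is trivial. Given at least $2^{j+1}$ links, remove the newest one, $e$. One side retains at least $2^j$ links, so it contains a link $e'$ of level at least $j$.

The subpath between $e'$ and $e$ was present when $e$ was added. Indeed, its links are older than $e$, and a forest path exists as soon as both its ends are touched. So $e$ has level at least $j+1$, which completes the induction. Taking $j=k_0$ yields a link satisfying (B2), a contradiction. This proves the claim.

Telescoping now gives
$$\|W^{k_1}\|\le k_1\|W_{\rm far}\|\,\|W\|^{k_1-1}\le n^{-\Omega(1)}.$$
Since $k_1$ is constant and $\Lambda=\widetilde O(1)$, the series for $R$ converges and $\|R\|=\widetilde O(1)$.

Finally, $\Gamma\le J^T(I+KR\Pi K^T)J$, and the middle factor has norm $\widetilde O(1)$. Each column of $J$ has norm $O(1)$, and $\|J\mathbf 1\|^2\le3T\|J\|^2$. These give the two bounds on $\Gamma$. ∎

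A cycle is *light* if it alternates good links with light forest paths.

**Lemma 8.** *Except with probability $e^{-a}$, the light cycles have total weight $\widetilde O(S)$.*

*Proof.* Let $\Gamma_t$ be defined as $\Gamma$, using only what is explored before answer $t$. Then $\Gamma_t\le\Gamma$. The light cycles completed at step $t$ have weight at most $\Lambda\Gamma_t(u_t,v_t)$, which is always $\widetilde O(1)$. By (2) and Lemma 7, the conditional means of these quantities sum to at most
$$\frac{2D\Lambda}n\sum_{u,v}\Gamma(u,v)=\widetilde O(n^{-\eta}).$$
Apply Lemma 2. ∎

### 5.4 Proof of Theorem 5

**Lemma 9.** *Except with probability $e^{-S}/2$, we have $\ln\Omega=\widetilde O(n^{-\eta}m)$.*

*Proof.* The conclusions of Lemmas 6 and 8 fail with probability $O(e^{-a}\log n)\le e^{-S}/2$. Assume that they hold.

Let $V_{\rm bad}$ be the set of endpoints of bad links. Let $U$ consist of the heavy vertices, the vertices of $V_{\rm bad}$, and all ancestors of $V_{\rm bad}$ within $i^*$ generations. Put $X'=X\cup U$. Under either hypothesis, $|U|=\widetilde O(n^{-\eta}m)$.

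*Step 1: decomposition.* Take $F$ with $\partial F\subseteq X$ and delete its bad links. What remains splits into edge-disjoint cycles and paths, with all path ends in $X\cup V_{\rm bad}$. The links divide each of these into forest segments, possibly of length zero. Cut every segment at its apex if that apex lies in $X'$.

A segment left uncut is light. A segment with an end in $X$ has that end as its apex. A segment with an end in $V_{\rm bad}$ either has its apex in $X'$ or is longer than $i^*$. Each nonempty piece therefore has one of three types:

- **(a)** A light cycle.
- **(b)** A forest path that either goes straight up from $V_{\rm bad}$ or is longer than $i^*$.
- **(c)** A trail containing at least one link, whose interior segments are light. Each of its two end segments either descends from a vertex of $X'$ to a link or is longer than $i^*$.

The set $F$ is determined by its bad links and its pieces. Hence $\Omega$ is at most the product of $1+w$ over all bad links and all possible pieces. It follows that
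$$\ln\Omega\le\#\{\text{bad links}\}\cdot\ln(1+\Lambda)+\sum_{\text{possible pieces}}w(\text{piece}).$$

*Step 2: summation.* The first term is $\widetilde O(S)$, and so is the contribution of type (a). Type (b) contributes at most $|V_{\rm bad}|/(1-z)+n^2\cdot n^{-10}=\widetilde O(S)$.

For type (c), the permitted end segments at the tail of an arc $e$ have total weight at most
$$\beta(e)=n^{-9}+\sum_{i\le i^*}z^i\,\mathbf 1[e^-\in L_i(X')].$$
So type (c) contributes at most $\beta^TR\Pi\beta=\widetilde O(\|\beta\|^2)$.

We have $|L_i(X')|\le|X'|s_i$. Under (ii) this holds because no vertex is heavy. Under (i) it follows from the degree bound and $3T\le ms$. Since $|X'|\le2m$, Lemma 6 and (3) give
$$\|\beta\|\le1+\sum_{i\le i^*}z^i\sqrt{2\big(2pms_i+2|U|\ln n+a\big)}=\widetilde O\big(\sqrt{n^{-\eta}m}\big).$$
As $S\le n^{-\eta}m$, the lemma follows. ∎

*Proof of Theorem 5.* Let $\mathcal E$ be the event in the theorem, and let $\mathcal F$ be the event $\Omega\le e^{\zeta^2m/4}$. Under $\mathbb P_0$ the labels are independent of the output, so Hoeffding's inequality gives $\mathbb P_0[\mathcal E]\le2e^{-\zeta^2m/2}$. By Cauchy–Schwarz and Lemma 5,
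$$\Pr[\mathcal E\cap\mathcal F]=\mathbb E_0[Y\mathbf 1_{\mathcal E\cap\mathcal F}]\le\sqrt{\mathbb E_0[Y^2/\Omega]\ \mathbb E_0[\Omega\mathbf 1_{\mathcal E\cap\mathcal F}]}\le2e^{-\zeta^2m/8}.$$
For large $n$ this is at most $e^{-S}/2$. By Lemma 9, $\mathcal F$ fails with probability at most $e^{-S}/2$. ∎

### 5.5 Proofs of Theorems 2 and 3

We may assume $\eta<1$. Suppose that for some $\zeta>0$ and infinitely many $n$, an oracle has advantage at least $2\zeta$ with probability $\Omega(1)$. The same holds in the configuration model, where we stop the oracle if it exceeds its budgets.

Choose $m$ distinct vertices $v\in[n]$ at random, each with a uniform sign $\omega_v$, and output $\hat\sigma_v=\omega_v\hat\tau(v,\omega_v)$. Then $\hat\sigma_v\sigma_v=\hat\tau(v,\omega_v)\tau(v,\omega_v)$. Given the graph and the seed, the average of these values has mean $\frac1N\sum_x\hat\tau(x)\tau(x)$ and variance $O(1/m)$. So when $m\to\infty$, the event of Theorem 5 has probability $\Omega(1)$.

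The sample and the seed are independent of the graph, so Theorem 5 applies conditionally on them. We use it with $\eta'=\eta/5$ in place of $\eta$.

*Proof of Theorem 2.* Put $T=P+mQ$. If $Q\le b^r$, take
$$m=\lceil n^{2\eta'}(P+Q)/Q\rceil,\qquad s=\lceil2n^{\eta'}Q\rceil.$$
Then $T\le2mQ$, so (i) holds. If $Q>b^r$, take $m=\lceil n^{2\eta'}\rceil$ and $s=2b^r$, and run all queries side by side. Then (ii) holds.

In both cases $Ts^\kappa=O(n^{1-2\eta'})$ and $m\ge n^{2\eta'}$. Theorem 5 bounds the success probability by $\exp(-n^{\eta'})$, a contradiction. ∎

*Proof of Theorem 3.* Take
$$m=\lceil n^{2\eta'}S\rceil,\qquad T=mQ,\qquad s=\lceil n^{\eta'}Q\rceil.$$
Then (i) holds and $Ts^\kappa=O(n^{1-2\eta'})$. Hard-wiring any one stored string gives an algorithm with at most $T$ probes. By Theorem 5 it succeeds with probability at most $\exp(-n^{\eta'}S)$. There are fewer than $2^{S+1}$ strings, so the probability that any of them succeeds is $o(1)$, a contradiction. ∎

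## 6 The matching oracle and its analysis

### 6.1 The algorithm

We may assume $\eta<\kappa\delta$. Let $r$ and $M$ be as in Lemma 4, and put
$$\pi=n^\eta(b\theta^2)^{-2r}=n^\eta b^{-(1+\kappa)r}.$$
For large $n$ we have $\pi<1$ and $\pi N\ge n^\eta$. The constant $h$ is chosen in Section 6.2.

> **Algorithm 1: Preprocess**
>
> 1. Choose a uniform vertex $x_0$. Choose sets $X_1,\dots,X_h$ by putting each vertex into each set independently with probability $\pi$. Abort if some $|X_j|>2\pi N$.
> 2. Explore in parallel the balls of radius $r$ around all chosen vertices.
> 3. Let $Z_j$ be the diagonal matrix equal to $1/\pi$ on $X_j$ and to $0$ elsewhere. Starting from $v_0=\mathbf 1_{x_0}$, compute $v_j=Z_jMv_{j-1}$ for $j=1,\dots,h$.
> 4. Store $v_h$ and the balls around $X_h$.

> **Algorithm 2: Query($x$)**
>
> 1. Explore the ball of radius $r$ around $x$.
> 2. Return the sign of $(Mv_h)(x)$, breaking ties arbitrarily.

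A non-backtracking walk of length $2r$ consists of two such walks of length $r$ that arrive at one vertex along different edges. The balls around $x$ and $x'$ therefore determine $M(x,x')$, so both algorithms have the data they need.

The probability of aborting is $o(1)$. The oracle uses $r$ rounds, with
$$Q=O(b^r)=O(n^\delta),\qquad P=O(\pi Nb^r)=O(n^{1-\kappa\delta+\eta}).$$

### 6.2 Proof of Theorem 4

Fix a graph satisfying Lemmas 3 and 4. For a vector $v$ independent of $Z_j$, independence of the diagonal entries gives
$$\mathbb E\|BZ_jv\|^2\le\|Bv\|^2+\frac1\pi\sum_xv(x)^2\|B\mathbf 1_x\|^2\le n^{-2c}\|v\|^2 \tag{5}$$
for a constant $c>0$. Take $h=\lceil1/c\rceil$.

Obtain $\bar f$ from $f$ by zeroing the entries with $f(x)^2>\pi\ln n$. There are at most $1/(\pi\ln n)$ such entries. With high probability none is sampled, and then $Z_jf=Z_j\bar f$ for every $j$. For $v$ independent of $Z_j$,
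$$\mathbb E(\bar f^TZ_jv)^2\le(1+\ln n)\|v\|^2. \tag{6}$$

Now expand
$$\lambda^{-(h+1)}Mv_h=(ff^T+B)Z_h(ff^T+B)\cdots Z_1(ff^T+B)\mathbf 1_{x_0}$$
into its constantly many terms.

*The term without $B$.* This term is $f(x_0)\prod_j(f^TZ_jf)\cdot f$. At least $0.9N$ vertices have $f(x)^2\ge1/(4N)$, and $\pi N\to\infty$. So every $f^TZ_jf$ is at least $1/5$ with high probability. With probability at least $1-0.96\gamma$, we also have $|f(x_0)|\ge1/(2\sqrt N)$. The term is then a multiple of $f$ of norm $\Omega(N^{-1/2})$.

*The term without $ff^T$.* By (5) and Markov's inequality, its norm is $\widetilde O(n^{-c(h+1)})=o(N^{-1/2})$ with high probability.

*The mixed terms.* Write $(BZ)^i$ for a product of $i$ factors $BZ_j$ with distinct indices $j$. Each mixed term is a product of three kinds of factor:

- one vector $(BZ)^if$;
- zero or more scalars $f^TZ_j(BZ)^if$, where $Z_j$ does not occur in $(BZ)^i$;
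- one scalar $\langle(BZ)^if,\mathbf 1_{x_0}\rangle$.

Here $i\ge0$ varies between factors, and at least one factor has $i\ge1$.

Replace $f$ by $\bar f$ wherever it is adjacent to some $Z_j$. By (5), (6) and Markov's inequality, the first two kinds have size $\widetilde O(n^{-ci})$ with high probability. For the second kind with $i=0$, use $\mathbb E f^TZ_jf=1$ instead. Since $x_0$ is uniform and independent of the $Z_j$, the third kind has size $\widetilde O(n^{-ci}N^{-1/2})$ with high probability. Every mixed term thus has norm $\widetilde O(n^{-c}N^{-1/2})$.

Altogether, with probability at least $1-0.96\gamma-o(1)\ge1-\gamma$, the vector $Mv_h$ is a nonzero multiple of $f+f'$ with $\|f'\|=o(1)$. Only $o(N)$ coordinates of $f'$ have modulus at least $1/(2\sqrt N)$. By Lemma 3, the sign of $f+f'$ agrees with $\tau$ on all but $0.96\gamma N+o(N)\le\gamma N$ vertices. ∎
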